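# One branching on a continuous variable can shorten branch-and-cut exponentially: a separation for stochastic programs with mixed-integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** Branch-and-cut methods, including the Ancestral Benders' algorithm of Qi and Sen, branch on integer variables and leave the continuous ones to linear programming and cutting planes. We show that this rule can have an exponential cost. For every large $n$ we construct a two-stage stochastic mixed-binary program with one continuous first-stage variable, two scenarios, and $O(n^5)$ variables and constraints. It is solved by one branching on the first-stage variable, followed by $O(n^5)$ lift-and-project cuts within the scenarios. On its deterministic equivalent, a branch-and-cut tree that branches only on linear forms in the binary variables needs size at least $n^{n/7}$ to improve the linear programming bound at all. This holds even with an objective cutoff and with local cuts of any rank from arbitrary multi-term disjunctions on the binary variables, where each term counts toward the size. The bound concerns a fixed formulation whose continuous variables have range $[-M,M]$ with $M=n^n$. For smaller ranges we obtain a bound linear in $M$, which is tight up to a polynomial in $n$. We also prove a positive result for $d$ continuous first-stage variables and recourse costs that involve only binary variables. If each of $S$ scenarios is resolved exactly by a $K$-term disjunction, then $(SK+1)^{d+1}$ multi-term cuts prove optimality without branching. An exponent linear in $d$ is necessary.

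**Keywords** Two-stage stochastic mixed-integer programs · Multi-term disjunctive cut · Branching on continuous variables · Lower bounds for branch-and-cut

**Mathematics Subject Classification** 90C15 · 90C11 · 90C60

## 1 Introduction

Decomposition methods for stochastic mixed-integer programs (SMIPs) are best understood when the first-stage decisions are binary. In that case, convexifying each scenario separately is exact at every first-stage solution [29, 32]. The general class studied by Carøe and Tind [7] allows integer and continuous variables in both stages, and separate convexification then leaves a gap [14, 31].

For this class, Qi and Sen [25] proposed the Ancestral Benders' Cutting Plane (ABC) algorithm. It partitions the range of the first-stage integer variables into boxes. Over each box it convexifies the scenarios using the multi-term disjunctions of Chen et al. [9], and it passes the cuts down the tree. Continuous variables are never branched on.

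Some other decomposition methods do branch on continuous first-stage variables or tenders [1, 6, 30]. One may regard this as a price paid for keeping the scenarios apart. On the deterministic equivalent formulation (DEF), no such branching is needed for finite convergence. When the integer variables are bounded, either integer branching or multi-term cuts will do [9]. This leaves a basic question. Can integer branching and multi-term cuts replace continuous branching *efficiently*, if they are allowed to work on all scenarios at once?

We show that they cannot. Theorem 1 gives instances that ABC solves with two leaves and polynomially many two-term cuts, once it is allowed to bisect a continuous variable. Without that step, branch-and-cut on the DEF needs size exponential in a fixed power of the input length. The lower bound allows:

- branching on arbitrary split disjunctions in the binary variables;
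- locally valid cuts of any rank, density and coefficient size;
- cuts from disjunctions on the binary variables with any number of terms, each term being counted;
- all valid inequalities of two-row relaxations.

The bound applies to a given formulation, and its exponential form requires continuous variables of exponentially large range. Theorem 2 identifies a class with fixed first-stage dimension in which cuts alone give proofs of size polynomial in the number of scenarios.

Several exponential lower bounds for branching and cutting are known. Dash treats 0–1 branch-and-cut with variable branching [11], and proofs by split cuts [12]. For pure integer programs, Fleming et al. [16] allow general branching with quasi-polynomially bounded coefficients, and Gläser and Pfetsch [18] remove the restriction on coefficients. Dadush and Tiwari [10] and Dey and Shah [15] give compact mixed-integer programs that are hard for general branching without cuts. Basu et al. [4, 5] separate branching, cutting and their combination, using disjunctions on integer variables. In satisfiability modulo theories, introducing new atoms is known to strengthen clause learning (see [27]), but those systems have no convexification step. To our knowledge, no earlier work separates continuous branching from branch-and-cut with general splits and multi-term cuts.

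We use the model of [25],

$$\min_{x\in X\cap Q_1}\; c^\top x+\sum_{\omega\in\Omega}p(\omega)f(x,\omega), \tag{1}$$

where $X$ is a mixed-integer set, $Q_1$ is a box, and $f(x,\omega)$ is the value of a mixed-integer linear program with right-hand side $r(\omega)-T(\omega)x$. The instances of Theorem 1 meet the three assumptions made there.

- **A1** The sets of decisions are non-empty and all integer variables are bounded.
- **A2** There are finitely many scenarios.
- **A3** The second stage is feasible for every $x$ in the first-stage linear relaxation.

Section 2 defines the model of branch-and-cut and states the main result. Sections 3 and 4 prove its two parts. Section 5 studies the dependence on the number of scenarios, and Sect. 6 illustrates the scope of the result through variants of the instance.

## 2 Branch-and-cut certificates and the main result

### 2.1 Certificates

Write the variables of a mixed-binary DEF as $(z,y)$, where $z$ is continuous and $y$ is binary. Let $\mathcal Z$ be the set of points in which $z$ satisfies its bounds and $y$ is binary. A *box term* is a set $Q\times Y$, where $Q$ is a closed box in the space of $z$, possibly the whole space, and $Y$ is a polyhedron in the space of $y$.

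Fix an integer $t\ge2$. An inequality $H$ is a *cut* for a polyhedron $P$ in either of the following cases.

- **C1** There are box terms $\mathcal D_1,\dots,\mathcal D_k$ covering $\mathcal Z$ such that $H$ is valid for every $P\cap\mathcal D_\tau$. Such a cut has cost $k$.
- **C2** There are at most $t$ inequalities valid for $P$ such that every point of $\mathcal Z$ satisfying them also satisfies $H$. Such a cut has cost 1.

Rule C1 includes lift-and-project cuts [3], split cuts, intersection cuts from lattice-free polyhedra, and the cuts of both convexification schemes in [25]. It even allows cuts from disjunctions on single continuous variables. Rule C2 includes every valid inequality of a mixed-integer set defined by $t$ aggregated rows, however hard it is to find or verify.

The instances below have linear programming (LP) bound 0 and optimal value 1. A *$t$-certificate* is a finite binary tree with the following properties.

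(a) The root starts with the LP relaxation of the DEF and the constraint that the objective is at most 0.

(b) Each node adds a sequence of cuts. Each is a cut for the current polyhedron, which includes all earlier cuts at the node and its ancestors.

(c) Each internal node then branches on $\pi^\top y\le\pi_0$ or $\pi^\top y\ge\pi_0+1$, with $(\pi,\pi_0)$ integral.

(d) The final polyhedron at each leaf is empty.

The *size* of a certificate is its number of leaves plus the total cost of its cuts.

Both cut rules remain applicable when $P$ shrinks. Therefore any run that uses these operations and proves a positive lower bound gives a certificate of no greater size. This is true whether or not the run uses a non-negative objective cutoff to derive its cuts.

The model does not include new variables, or reductions based on symmetry or dominance. Nor does it include proving a cut by imposing its negation in an auxiliary mixed-integer program. That operation is itself a branching on a linear form involving continuous variables.

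### 2.2 The instances

Let $n\ge2$ and $M\ge1$ be integers, and put $m=n^4$. Instance $\mathcal I(n,M)$ is

$$\min_{-M\le x\le M}\;\tfrac12 f(x,+1)+\tfrac12 f(x,-1), \tag{2}$$

where $x$ is continuous. With $a_0$ standing for $\omega x$, the recourse function is

$$
\begin{aligned}
f(x,\omega)=\min\;&2s &&&&\text{(3a)}\\
\text{s.t. }&\textstyle\sum_{j=1}^m u_{ij}=1 && i\le n, &&\text{(3b)}\\
&|a_i-a_{i-1}|\le 2M(1-u_{ij}+v_{ij}) && i\le n,\ j\le m, &&\text{(3c)}\\
&|a_i+a_{i-1}|\le 2M(2-u_{ij}-v_{ij}) && i\le n,\ j\le m, &&\text{(3d)}\\
&a_n+s\ge a_0+1, &&&&\text{(3e)}\\
&a_1,\dots,a_n\in[-M,M],\quad u_{ij},v_{ij},s\in\{0,1\}. &&&&\text{(3f)}
\end{aligned}
$$

Each absolute value abbreviates two linear inequalities. Only the technology matrix is random.

For each $i$, the *selector* $u$ picks one index $j$. Constraints (3c) and (3d) then say exactly that

$$a_i=\sigma_i a_{i-1},\qquad \sigma_i=(-1)^{v_{ij}}. \tag{4}$$

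Thus $a_n=\pm a_0$, and both signs are available. It follows that $f(x,\omega)=0$ if $\omega x\le-\frac12$, and $f(x,\omega)=2$ otherwise. Assumptions A1–A3 hold, and the optimal value is 1. The LP bound is 0, as one sees by taking $x=0$, $a_i=1$ for $i\ge1$, $u_{ij}=1/m$, $v_{ij}=1/2$ and $s=0$.

In the DEF, $z$ consists of $x$ and the variables $a_i(\omega)$. The vector $y=(u,v,s)$ collects the binary variables of both scenarios.

**Theorem 1** *Let $n\ge1300$, $M\ge1$ and $2\le t\le n$ be integers, and put $\kappa=\lfloor (n-1)/(t+1)\rfloor$.*

*(a) After the branching $x\le0$ or $x\ge0$, the optimal value of $\mathcal I(n,M)$ is proved at each of the two nodes by $4n^5$ second-stage cuts and one Benders' cut. Each second-stage cut comes from the disjunction on a single binary variable of a single scenario.*

*(b) Every $t$-certificate for the DEF of $\mathcal I(n,M)$ has size at least*

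$$\frac{\min\{M,\;n^{\kappa/2}\}}{30\,n^6}. \tag{5}$$

*In particular, for $M=n^n$ the instance has encoding length polynomial in $n$, and every 2-certificate has size at least $n^{n/7}$.*

Continuous branching helps here only when cuts are generated below it. A subtree that branches on single continuous variables and on binary splits, and adds no cuts, has box terms as its leaves. It amounts to one application of C1, so (5) still applies. The exponential saving comes from cuts that are valid only on a first-stage box, which are the ancestral cuts of [25].

## 3 Approximations using a first-stage branching

The following proposition carries a linear bound on $|a_0|$ through one scenario. We omit the scenario index.

**Proposition 1** *Let $P$ be a polyhedron whose points satisfy the linear relaxation of (3b)–(3f). Let $e$ be an affine function with $|a_0|\le e$ on $P$. Then $4nm$ successive cuts, each from the disjunction on one variable $u_{ij}$ or $v_{ij}$, yield $|a_n|\le e$, and hence $s\ge1+a_0-e$.*

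*Proof* Suppose that $|a_{i-1}|\le e$ has been obtained. For each $j$ and each $\varepsilon\in\{\pm1\}$, consider

$$\varepsilon a_i\le e+2M(1-u_{ij}). \tag{6}$$

This follows from (3c) when $v_{ij}=0$ and from (3d) when $v_{ij}=1$. Next, for $j=1,\dots,m$ in turn, consider

$$\varepsilon a_i\le e+2M(1-u_{i1}-\dots-u_{ij}). \tag{7}$$

The version with $j=0$ is valid because $e\ge0$ and $|a_i|\le M$. When $u_{ij}=0$, inequality (7) reduces to its predecessor. When $u_{ij}=1$, the other selectors vanish by (3b), and (7) reduces to (6).

For $j=m$, inequalities (7) and (3b) give $|a_i|\le e$. We have used $4m$ cuts for each $i$. ∎

*Proof of Theorem 1(a)* At the node $x\in[0,M]$, apply Proposition 1 to scenario $+1$ with $e=x=a_0$. This gives $s(+1)\ge1$. Scenario $+1$ therefore has LP value 2 throughout the node, and scenario $-1$ has the lower bound 0. Averaging gives the Benders' cut $\eta\ge1$, where $\eta$ represents the expected recourse cost. At the node $x\in[-M,0]$, do the same with scenario $-1$ and $e=-x$. The solution $x=1$ has value 1. ∎

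These cuts are valid for the node-wise scenario sets defined in [25, Eq. (5)]. Their derivation lets each disjunctive term have its own multiplier for the bounds on $x$, whereas the reduced cut generation LP in [25, Eq. (23)] shares those multipliers.

As stated in [25], ABC never branches on $\mathcal I(n,M)$, because the first stage has no integer variable. Its lower bound then cannot exceed $2/(2M+1)$. To see this, mix a solution having $\omega x=-\frac12$ with one having $\omega x=M$, giving the latter weight $1/(2M+1)$. The result lies in the convex hull of the scenario, has $x=0$, and costs $2/(2M+1)$. This is an instance of the known gap of separate convexification [14, 31]. We now turn to cuts that combine the scenarios.

## 4 Approximations using integer branching and multi-term disjunctions

We follow a family of *test points*, each of which violates one of the equations (4) in each scenario. An inequality is safe if it holds at all test points whose violations avoid a small exceptional set. Combining inequalities enlarges the exceptional set. We show that linearity lets us shrink it again, at the cost of slightly reducing the range of $x$ and discarding very few selectors.

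The selector construction is the index gadget of Raz and McKenzie [26], which Garg et al. [17] used for cutting planes. Its analysis by spread families follows [2, 22, 28]. Discarding a small set at each step is in the tradition of Haken and Cook [19]. The new ingredients are the instance, Proposition 2, and the induction in Sect. 4.3 that combines them with these tools.

### 4.1 Test points

A *link* is a pair $(\omega,i)$ with $\omega\in\{\pm1\}$ and $1\le i\le n$. Let $\Lambda$ be the set of all $2n$ links. For $\sigma\in\{\pm1\}^\Lambda$, put

$$\chi_{\omega k}(\sigma)=\sigma_{\omega1}\cdots\sigma_{\omega k}.$$

Call $\sigma$ *even* if $\chi_{\omega n}(\sigma)=1$ for both scenarios.

Let $\sigma$ be even, let $c$ be a number, and let $\ell=(\ell_{+1},\ell_{-1})\in\{1,\dots,n\}^2$. Define $z(\sigma,c,\ell)$ by

$$x=c,\qquad a_k(\omega)=\begin{cases}\chi_{\omega k}(\sigma)\,\omega c,&k<\ell_\omega,\\ \chi_{\omega k}(\sigma)\,(\omega c+1),&k\ge\ell_\omega.\end{cases} \tag{8}$$

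This point satisfies (4) at every link except the two links $(\omega,\ell_\omega)$. It satisfies (3e) with $s=0$, and it satisfies the bounds when $|c|\le M-1$. We say that $\ell$ *avoids* $I\subseteq\Lambda$ if neither link $(\omega,\ell_\omega)$ belongs to $I$.

**Proposition 2** *Let $I\subseteq\Lambda$ omit at least one link of each scenario. Let $\Sigma$ be the set of even sign vectors with prescribed values on $I$, and let $R\ge4$. Suppose that for every $\sigma\in\Sigma$ and each $c\in\{-R,R\}$, the inequality*

$$\alpha^\top z(\sigma,c,\ell)\le\gamma \tag{9}$$

*holds for at least one $\ell$ avoiding $I$. Then (9) holds for every $\sigma\in\Sigma$, every $|c|\le R-4$, and every $\ell$ avoiding $I$.*

*Proof* By (8),

$$\alpha^\top z(\sigma,c,\ell)=c\,g(\sigma)+\sum_\omega h_\omega(\sigma,\ell_\omega),$$

where

$$g(\sigma)=\alpha_x+\sum_\omega\omega\sum_{k=1}^n\alpha_{\omega k}\chi_{\omega k}(\sigma),\qquad h_\omega(\sigma,i)=\sum_{k=i}^n\alpha_{\omega k}\chi_{\omega k}(\sigma).$$

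Put $G=\max_{\sigma\in\Sigma}|g(\sigma)|$. Let $(\omega,i_\omega)$ be the last link of scenario $\omega$ outside $I$.

Since $\sigma$ is even, $\chi_{\omega k}(\sigma)=\prod_{i>k}\sigma_{\omega i}$. For $k\ge i_\omega$, this product involves only prescribed signs. Hence $h^*=\sum_\omega h_\omega(\sigma,i_\omega)$ has the same value for all $\sigma\in\Sigma$.

Now let $(\omega,i)\notin I$ with $i<i_\omega$. Obtain $\sigma'$ from $\sigma\in\Sigma$ by reversing the signs at $(\omega,i)$ and $(\omega,i_\omega)$. Then $\sigma'\in\Sigma$, and the products that change are the $\chi_{\omega k}$ with $i\le k<i_\omega$. Therefore

$$g(\sigma)-g(\sigma')=2\omega\,\big(h_\omega(\sigma,i)-h_\omega(\sigma,i_\omega)\big).$$

It follows that $|h_\omega(\sigma,i)-h_\omega(\sigma,i_\omega)|\le G$. Thus, for all $\sigma\in\Sigma$, all $c$, and all $\ell$ avoiding $I$,

$$\big|\alpha^\top z(\sigma,c,\ell)-c\,g(\sigma)-h^*\big|\le2G. \tag{10}$$

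Choose $\sigma\in\Sigma$ and $c=\pm R$ with $c\,g(\sigma)=RG$. The hypothesis and (10) give $(R-2)G+h^*\le\gamma$. For any $\sigma\in\Sigma$, any $|c|\le R-4$ and any $\ell$ avoiding $I$, a second use of (10) gives

$$\alpha^\top z(\sigma,c,\ell)\le(R-4)G+h^*+2G\le\gamma.\qquad∎$$

The proof needs test points at both $c=R$ and $c=-R$. Branching at $x=0$ removes one of the two.

### 4.2 Selectors

Identify a binary vector $u$ satisfying (3b) in both scenarios with an element of $\mathcal A=\{1,\dots,m\}^\Lambda$. Let $\mathcal B=\{0,1\}^{\Lambda\times\{1,\dots,m\}}$ be the set of all vectors $v$. A pair $(u,v)$ determines a sign vector $\sigma(u,v)$ through (4). The *density* of a subset of $\mathcal A$ or $\mathcal B$ is the fraction of that set which it occupies.

The next proposition deals with branching. It uses a quantile argument familiar from the study of linear decision lists [8].

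**Proposition 3** *A certificate with at most $N$ leaves has a leaf, and sets $A\subseteq\mathcal A$ and $B\subseteq\mathcal B$ of density at least $1/N$, such that every $(u,v,0)$ with $u\in A$ and $v\in B$ satisfies all branching inequalities on the path to that leaf.*

*Proof* Start at the root with $A=\mathcal A$ and $B=\mathcal B$. We maintain densities of at least $\lambda/N$ at a node whose subtree has $\lambda$ leaves.

With $s=0$, the branching form at the node is $\varphi(u)+\psi(v)$, where $\varphi$ and $\psi$ take integer values. Suppose that the subtree of the "$\le$" child has $\theta\lambda$ leaves. Let $\varphi^*$ be the least value for which at least a fraction $\theta$ of $A$ has $\varphi\le\varphi^*$. Then at least a fraction $1-\theta$ of $A$ has $\varphi\ge\varphi^*$. Define $\psi^*$ in the same way for $B$.

If $\varphi^*+\psi^*\le\pi_0$, move to the "$\le$" child and keep the elements with $\varphi\le\varphi^*$ and $\psi\le\psi^*$. Otherwise $\varphi^*+\psi^*\ge\pi_0+1$. In that case move to the other child and keep the elements with $\varphi\ge\varphi^*$ and $\psi\ge\psi^*$. ∎

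A *core* $\rho$ assigns selector values to a set $I_\rho$ of at most $\kappa$ links. A non-empty family $F\subseteq\mathcal A$ is *spread around* $\rho$ if two conditions hold.

- Every member of $F$ agrees with $\rho$.
- For every $J\subseteq\Lambda\setminus I_\rho$, any assignment of selector values to $J$ agrees with at most a fraction $n^{-3|J|}$ of $F$.

The following standard facts are proved in the Appendix.

**Proposition 4**

*(a) Every subset of $\mathcal A$ of density greater than $n^{-\kappa}$ contains a family spread around some core.*

*(b) Let $F$ be spread around $\rho$, and prescribe a sign for each link outside $I_\rho$. For all but a fraction $e^{-n^2/16}$ of the vectors $v\in\mathcal B$, there is $u\in F$ such that $\sigma(u,v)$ has the prescribed signs.*

### 4.3 The lower bound

*Proof of Theorem 1(b)* Suppose that a certificate has size $N$ smaller than (5). Since $N\ge1$, we have $\kappa\ge1$. Apply Proposition 3, and call the resulting sets $A_0$ and $B$. From now on we consider only the path to the resulting leaf. The inequalities of the LP relaxation, the objective constraint, and the branching inequalities on this path are called *initial*.

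*Step 1: Rewriting the cuts.* We construct a sequence of inequalities $H_1,\dots,H_L$ ending with $0\le-1$. Each $H_k$ is obtained from initial or earlier inequalities in one of two ways.

- **D1** Every point of $\mathcal Z$ that satisfies a certain collection of at most $t$ of them satisfies $H_k$.
- **D2** There are box terms $\mathcal D_\tau$ covering $\mathcal Z$, and for each $\tau$ there is one such inequality $G_\tau$ that implies $H_k$ on $\mathcal D_\tau$.

The DEF has $\nu=4n^5+2n+3\le5n^5$ variables. Let $P$ be the current polyhedron, which may be empty. By Farkas' lemma and Carathéodory's theorem, an inequality valid for $P$ is implied by a non-negative combination of at most $\nu+1$ rows of $P$. Forming partial sums and then weakening derives it in at most $\nu+1$ steps of type D1.

A cut of type C2 therefore takes at most $t(\nu+1)+1$ steps. For a cut of type C1, apply Farkas' lemma to each $P\cap\mathcal D_\tau$ and collect the multiples of the rows of $P$. This gives an inequality $G_\tau$ that is valid for $P$ and implies the cut on $\mathcal D_\tau$. Such a cut takes at most $\nu+1$ steps of type D1 per term, followed by one step of type D2. The final inequality $0\le-1$ takes at most $\nu+1$ steps.

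Let $j_k$ be the number of terms in step $k$ if it has type D2, and let $j_k=0$ otherwise. Using $t\le n$ and the assumed bound on $N$, we obtain

$$L\le6n^6N,\qquad \sum_k j_k\le N,\qquad LN<n^\kappa. \tag{11}$$

*Step 2: Discarding selectors.* After setting $s=0$, write $H_k$ as

$$\alpha_k^\top z+\beta_k(u)+\beta_k'(v)\le\gamma_k,$$

where $\beta_k$ and $\beta'_k$ are linear. We define sets $A_0\supseteq A_1\supseteq\dots\supseteq A_L$ in turn.

Consider each core $\rho$ for which $A_{k-1}$ contains a family spread around $\rho$. Among these families, choose $F_{k,\rho}$ to maximize the minimum of $\beta_k$ over the family. Let $A_k$ consist of those $u\in A_{k-1}$ that agree with some such core $\rho$ for which

$$\beta_k(u)\le\beta_k(u')\quad\text{for all }u'\in F_{k,\rho}. \tag{12}$$

The set $A_{k-1}\setminus A_k$ has density at most $n^{-\kappa}$. Otherwise, by Proposition 4(a), it contains a family $F$ spread around some $\rho$. A member of $F$ minimizing $\beta_k$ then satisfies (12), by the choice of $F_{k,\rho}$. This member belongs to $A_k$, a contradiction.

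By (11), $Ln^{-\kappa}<1/N$. Hence $A_L$ is non-empty.

*Step 3: Fixing $v$.* None of the families $F_{k,\rho}$ depends on $v$. There are at most $(m+2)^{2n}\le n^{10n}$ pairs consisting of a core and a sign pattern outside it. By Proposition 4(b), the vectors $v$ for which some family misses some pattern have density at most

$$L\,n^{10n}e^{-n^2/16}<\frac{n^{11n}e^{-n^2/16}}{N}\le\frac1N .$$

The last inequality uses $n\ge176\ln n$, which holds for $n\ge1300$. We can therefore fix $v\in B$ such that every $F_{k,\rho}$ produces every sign pattern outside $I_\rho$.

Write $\sigma(u)$ for $\sigma(u,v)$, and call $u$ even when $\sigma(u)$ is even. For even $u$, define the test point

$$w(u,c,\ell)=\big(z(\sigma(u),c,\ell),\,u,\,v,\,0\big).$$

It belongs to $\mathcal Z$ when $|c|\le M-1$.

*Step 4: The invariant.* Call an inequality *$R$-safe at $u$* if there is a set of at most $\kappa$ links with the following property: the inequality holds at $w(u,c,\ell)$ for every integer $|c|\le R$ and every $\ell$ avoiding that set. We call this set *exceptional*.

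Every initial inequality is $(M-1)$-safe at every even $u\in A_0$. For a row of (3c) or (3d), the exceptional set consists of the link of that row. For every other initial inequality it is empty. In the case of branching inequalities, this follows from Proposition 3.

Put $R_0=M-1$ and $R_k=R_{k-1}-4-18nj_k$. By (11) and $M>30n^6N$,

$$R_L\ge M-1-25n^6N\ge4.$$

We prove by induction that $H_k$ is $R_k$-safe at every even $u\in A_k$. The sets $A_k$ and the numbers $R_k$ decrease. At step $k$ we may therefore assume that all initial and earlier inequalities are $R_{k-1}$-safe at every even $u'\in A_{k-1}$.

*Step 5: Passing from the premises to $H_k$.* We first find an integer $R\in[R_k+4,R_{k-1}]$ with the following property.

> (∗) For every even $u'\in A_{k-1}$ and each $c=\pm R$, there is a set $J$ of at most $t\kappa$ links such that $H_k$ holds at $w(u',c,\ell)$ whenever $\ell$ avoids $J$.

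For a step of type D1, take $R=R_{k-1}$, and let $J$ be the union of the exceptional sets of the premises.

For a step of type D2, the boxes have at most $2(2n+1)j_k\le6nj_k$ finite endpoints in total. For each endpoint $\xi$, at most three integers $R$ satisfy $|\xi|\in[R-1,R+1]$. The interval $[R_k+4,R_{k-1}]$ contains $18nj_k+1$ integers, so we can choose $R$ for which no endpoint has this property.

Fix $u'$ and $c=\pm R$. By (8), as $\ell$ varies, each continuous coordinate of $w(u',c,\ell)$ stays within one of the intervals $[R-1,R+1]$ and $[-R-1,-R+1]$. The binary coordinates do not change. A term $\mathcal D_\tau$ that contains one of these points therefore contains all of them. Take $J$ to be the exceptional set of $G_\tau$ at $u'$. This proves (∗).

*Step 6: Shrinking the exceptional set.* Let $u\in A_k$ be even, and let $\rho$ be a core that agrees with $u$ and satisfies (12). Let $\Sigma$ be the set of even sign vectors that agree with $\sigma(u)$ on $I_\rho$.

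Take any $\sigma'\in\Sigma$ and $c=\pm R$. By Step 3, some $u'\in F_{k,\rho}$ produces the signs of $\sigma'$ outside $I_\rho$. On $I_\rho$, the selector $u'$ agrees with $u$. Hence $\sigma(u')=\sigma'$.

Let $J$ be given by (∗) for $u'$ and $c$. Since $|J\cup I_\rho|\le(t+1)\kappa<n$, some $\ell$ avoids both sets. For this $\ell$, property (∗) and (12) give

$$\alpha_k^\top z(\sigma',c,\ell)\le\gamma_k-\beta_k(u')-\beta'_k(v)\le\gamma_k-\beta_k(u)-\beta'_k(v).$$

This is the hypothesis of Proposition 2, with $I=I_\rho$ and with $\gamma$ equal to the last expression. Its conclusion for $\sigma(u)$ says that $H_k$ is $(R-4)$-safe at $u$, with exceptional set $I_\rho$. Since $R-4\ge R_k$, the induction is complete.

*Step 7: The contradiction.* Since $A_L$ is non-empty, some family $F_{L,\rho}\subseteq A_{L-1}$ exists. Each scenario has a link outside $I_\rho$, so by Step 3 this family has an even member. Property (∗) for $k=L$ then gives a point satisfying $0\le-1$. This is impossible, and (5) follows.

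Finally, for $t=2$ and $M=n^n$ we have $\kappa\ge(n-3)/3$ and $30\le\sqrt n$. The bound (5) is then at least $n^{n/6-7}\ge n^{n/7}$. ∎

## 5 Dependence on the number of scenarios

In the experiments of [25], decomposition scales much better with the number of scenarios than branch-and-cut on the DEF. We now ask when the DEF has a short proof at all.

In this section the first stage consists of $d$ continuous variables in a polytope $X$. Each of the $S$ scenarios has binary variables $y(\omega)$ with cost $g(\omega)^\top y(\omega)$. It may also have bounded continuous variables of zero cost. We assume that the optimal value $V^*$ is finite, but we do not assume A3.

For a face $\tau$ of the unit cube of $y(\omega)$, let $X_\tau$ be the set of $x\in X$ for which the second-stage LP relaxation has a solution with $y(\omega)\in\tau$. This set is a polytope. A family of faces covering the binary points is an *exact disjunction* for $\omega$ if each of its faces $\tau$ satisfies two conditions:

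- the cost has a constant value $g_\tau$ on $\tau$;
- $f(x,\omega)\le g_\tau$ for every $x\in X_\tau$.

The vertices of the cube always form an exact disjunction.

**Theorem 2** *In this setting, suppose that each scenario has an exact disjunction with at most $K$ terms. Then there is a sequence of at most $(SK+1)^{d+1}$ cuts that raises the LP bound of the DEF to $V^*$. Each cut comes from a disjunction on binary variables with at most $SK+2$ terms. No branching or objective cutoff is needed.*

The cuts resemble integer L-shaped cuts [21]. They are ordered by lexicographic bases, as in the theory of LP-type problems [23].

*Proof* Order the points of $\mathbb R^d$ lexicographically by $(c^\top x,x_1,\dots,x_d)$. For a set $E$ of terms taken from the exact disjunctions, put $X(E)=X\cap\bigcap_{\tau\in E}X_\tau$. Let $x(E)$ be the least point of $X(E)$, with $x(E)=\infty$ if $X(E)$ is empty.

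Every $E$ has a subset $E'$ with $|E'|\le d+1$ and $x(E')=x(E)$. Indeed, the points of $X$ that precede $x(E)$ form a convex set. That set and the sets $X_\tau$, $\tau\in E$, have no common point, so Helly's theorem applies.

Let $\delta_\tau(y)$ be the sum of $y_j$ over the variables that $\tau$ fixes at 0, plus the sum of $1-y_j$ over those it fixes at 1. Put $\delta_E=\sum_{\tau\in E}\delta_\tau$. Let $\Phi$ be the objective of the DEF, and let $\Gamma\ge0$ be the gap between $V^*$ and the LP bound. For every $E$ with $|E|\le d+1$, in non-increasing order of $x(E)$, we derive

$$\Phi\ge V^*-\Gamma\,\delta_E(y). \tag{13}$$

The first term of the disjunction is $\delta_E\ge1$. On it, (13) follows from the LP bound. Every point of the LP relaxation with $\delta_E=0$ has $x\in X(E)$. If $X(E)$ is empty, the single further term $\delta_E=0$ therefore completes the derivation.

Otherwise, put $\bar x=x(E)$ and use the following further terms.

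(i) For each $\tau$ with $\bar x\notin X_\tau$, take the term $\delta_E=\delta_\tau=0$. Here $x(E\cup\{\tau\})$ comes strictly after $\bar x$. Some $E'\subseteq E\cup\{\tau\}$ with the same least point has already been processed. Its cut gives $\Phi\ge V^*$ on this term.

(ii) Take the term defined by $\delta_E=0$ and $g(\omega)^\top y(\omega)\ge f(\bar x,\omega)$ for all $\omega$. Omit it if one of these values is infinite. On this term,

$$\Phi\ge c^\top\bar x+\sum_\omega p(\omega)f(\bar x,\omega)\ge V^*.$$

To check that the terms cover the binary points, suppose that $\delta_E(y)=0$ and $y$ lies in no term of type (i). For each scenario, a face $\tau$ containing $y(\omega)$ then has $\bar x\in X_\tau$. Exactness gives $g(\omega)^\top y(\omega)=g_\tau\ge f(\bar x,\omega)$, so $y$ lies in term (ii).

There are at most $(SK+1)^{d+1}$ sets $E$. For $E=\emptyset$, inequality (13) reads $\Phi\ge V^*$. ∎

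For fixed $d$ and $K$, these proofs have size polynomial in $S$. The next result shows that the exponent must grow linearly with $d$, even on instances that one continuous branching makes easy.

**Corollary 1** *For every $n\ge1300$ there is an SMIP of encoding length polynomial in $n$, with $S=2n+2$ scenarios, $d=2n+1$ continuous first-stage variables, pure binary recourse, and exact disjunctions of at most $K=2n^4+1$ terms, for which the following hold. (Assumption A3 fails for this SMIP.)*

*(a) One branching on a first-stage variable and at most $2S$ cuts prove optimality. Each cut involves only first-stage variables and comes from the exact disjunction of one scenario.*

*(b) Every 2-certificate has size at least $n^{n/7}\ge(SK)^{d/100}$.*

*Proof* In the DEF of $\mathcal I(n,n^n)$, regard all of $z$ as first-stage variables. Make each link a scenario of zero cost. Make each of the two rows (3e) a scenario with cost $S\cdot s$, and give all scenarios equal probability. The DEF is unchanged, so (b) follows from Theorem 1, $SK\le n^6$ and $d\le2.1n$.

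For a link, the $2m$ faces $\{u_{ij}=1,\ v_{ij}=b\}$ with $b\in\{0,1\}$, together with the face $\{u_{i1}=\dots=u_{im}=0\}$, form an exact disjunction. For a row (3e), the two values of $s$ form one.

Branch at $x=0$. At the node where $\omega x\ge0$, the disjunction of link $(\omega,i)$ derives the two cuts $\pm a_i(\omega)\le\omega x$ from $\pm a_{i-1}(\omega)\le\omega x$. After $2n$ cuts at the node, (3e) gives $s(\omega)\ge1$. This proves (a). ∎

## 6 Illustrative examples

The following variants of $\mathcal I(n,M)$ show which features of Theorem 1 are essential. We take $n\ge1300$ and $t=2$.

**Example 1** (The dependence on $M$ is tight.) At the root of a certificate, $s(+1)=s(-1)=0$. Suppose that $|x|\le R$ is valid. Applying Proposition 1 with $e=R$ to both scenarios gives $\pm x+1\le R$. Thus $8n^5$ two-term cuts reduce the bound on $|x|$ by one, and $M+1$ repetitions empty the polyhedron.

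For $M\le n^{(n-3)/6}$, the smallest certificate therefore has size between $M/(30n^6)$ and $16n^5(M+1)+1$. The number of cuts in Theorem 1(a) does not depend on $M$.

**Example 2** (Small coefficients.) Take $M=2^n$, and divide $x$ and all $a_i$ by $M$. In each scenario, replace (3e) by

$$a_n\ge a_0+b_n,\qquad b_0=1-s,\qquad 2b_k=b_{k-1}\quad(k=1,\dots,n),$$

with continuous $b_k\in[0,1]$. All variables now lie in $[-1,1]$, and all constraint data are integers of absolute value at most 4.

Extend every test point by the constants $b_k=2^{-k}$. The number of variables is still at most $5n^5$. The new coordinates are the same at all test points, so they affect neither the choice of term in Step 5 nor the use of Proposition 2. The proof gives the lower bound $2^n/(30n^6)$.

This variant still requires high accuracy, because the scaled test points violate their rows by only $1/M$. We claim no exponential bound at a fixed feasibility tolerance.

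**Example 3** (One additional binary variable.) Add a first-stage binary variable $b$ with $-M(1-b)\le x\le Mb$. Apply Proposition 1 with $e=x+2M(1-b)$ in scenario $+1$ and with $e=-x+2Mb$ in scenario $-1$. This gives

$$s(+1)\ge1-2M(1-b),\qquad s(-1)\ge1-2Mb.$$

The disjunction on $b$ then gives $s(+1)+s(-1)\ge1$. Hence $8n^5+1$ globally valid cuts solve the reformulated problem.

Binary expansions are set aside in [25] on the evidence of Owen and Mehrotra [24]. Here the leading binary digit of a continuous variable gives an exponential saving. For benefits of binarizing integer variables, see [13].

## 7 Conclusion

Qi and Sen built a decomposition method from two ideas: multi-term convexification, and cuts inherited along a first-stage tree. Theorem 1 shows that the second idea can be indispensable for continuous variables. On the given formulation, one continuous branching with local two-term cuts achieves what integer branching and multi-term cuts achieve only at exponential size. Corollary 1 gives the same separation in terms of the number of scenarios, when the first-stage dimension grows with it. Since the DEF is an ordinary mixed-binary linear program, the separation also applies to deterministic branch-and-cut.

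These results concern the size of proofs, and they do not say how to find a useful continuous branching. They also leave open whether Theorem 2 extends, exactly or approximately, to costs on continuous recourse variables.

## Appendix: Proof of Proposition 4

Put $r=n^3$, so that $r/m=1/n$.

(a) Let $A\subseteq\mathcal A$ have density greater than $n^{-\kappa}$. For an assignment $\rho$ to any set $I$ of links, let $A_\rho$ consist of the members of $A$ that agree with it. Choose $\rho$ to maximize $|A_\rho|\,r^{|I|}$. Comparison with the empty assignment gives

$$|A|\le|A_\rho|\,r^{|I|}\le m^{2n}n^{-|I|}.$$

Hence $|I|<\kappa$ and $A_\rho$ is non-empty. By maximality, any extension of $\rho$ to a further set $J$ of links retains at most a fraction $r^{-|J|}$ of $A_\rho$. Thus $A_\rho$ is spread around $\rho$.

(b) We use Janson's inequality [20, Theorem 2.14] in the following form. Let $W$ be a random subset of a finite set, with elements included independently. For subsets $C_1,\dots,C_q$, put

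$$\mu=\sum_i\Pr(C_i\subseteq W),\qquad \bar\Delta=\sum_{(i,j):\,C_i\cap C_j\ne\emptyset}\Pr(C_i\cup C_j\subseteq W).$$

The second sum is over ordered pairs and includes $i=j$. Then the probability that $W$ contains none of the $C_i$ is at most $\exp(-\mu^2/(2\bar\Delta))$.

Let $\Lambda'=\Lambda\setminus I_\rho$ and $k=|\Lambda'|$, so that $1\le k\le2n$. Choose $v$ uniformly at random. Let $W$ consist of the pairs $(\lambda,j)$, with $\lambda\in\Lambda'$, for which $(-1)^{v_{\lambda j}}$ is the prescribed sign of link $\lambda$. Each pair belongs to $W$ independently with probability $1/2$.

For $u\in F$, let $C_u$ be the set of the $k$ pairs that $u$ selects on $\Lambda'$. Then $u$ produces the prescribed signs exactly when $C_u\subseteq W$, and $\mu=|F|\,2^{-k}$.

Fix $u\in F$ and a non-empty $J\subseteq\Lambda'$. At most $|F|\,r^{-|J|}$ members $u'$ of $F$ agree with $u$ on exactly the links $J$ of $\Lambda'$. For each of them, $\Pr(C_u\cup C_{u'}\subseteq W)=2^{-2k+|J|}$. Therefore

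$$\bar\Delta\le\mu^2\sum_{\emptyset\ne J\subseteq\Lambda'}(2/r)^{|J|}\le\mu^2\big(e^{4/n^2}-1\big)\le\frac{8\mu^2}{n^2}.$$

Janson's inequality bounds the failure probability by $e^{-n^2/16}$. ∎
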